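# The Exact Accuracy Exponent of On-Line Quantile Estimation with *m* Stored Samples

Claude

*Autonomous unpublished manuscript*

An on-line quantile estimator must have an answer ready after any number $N$ of observations. We study estimators that retain at most $m$ samples from a continuous distribution, use them only in comparisons, and report one of them. For every fixed $m$ and every quantile $0<q<1$, the best possible exponent of the rank error is shown to be
$$\alpha_m=\frac13+\frac1{6(3^m-2)},$$
that is, $1/2,\ 5/14,\ 17/50,\ldots$ for $m=1,2,3,\ldots$. A randomized method, using $O(m)$ counters and at most $m$ comparisons per observation, attains rank error $N^{\alpha_m}$ in probability, up to a factor that may grow arbitrarily slowly. No method of this kind attains $o(N^{\alpha_m})$, even with unlimited counters. Consequently, when the density is positive and continuous near the quantile, two stored samples are necessary and sufficient to match the limit law of the sample quantile. Also, the rank error $N^{1/3+o(1)}$, known to be attainable for the median with constant storage when $N$ is given, is out of reach on line for every fixed $m$.

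## 1. Introduction

Let $X_1,X_2,\ldots$ be independent samples from an unknown continuous distribution $F$, and fix $0<q<1$. We wish to maintain an estimate of the quantile $\zeta_q$, where $F(\zeta_q)=q$, while storing very few samples. The benchmark is the sample quantile, whose asymptotic variance is $q(1-q)/(Nf^2(\zeta_q))$ when the density $f$ is positive and continuous near $\zeta_q$.

Pearl [1] showed that a minimax tree estimates quantiles on line, by comparisons alone, with $O(\log N)$ stored samples and as many counters. His Theorem 2 gives the limit law of the estimate. The resulting error, which he puts at $O(N^{-0.428})$, is of larger order than that of the sample quantile. We ask how accurate any method of this general kind can be.

An **$m$-register estimator** holds at most $m$ past samples. It compares each new sample with those it holds, decides which to keep, and names one of the kept samples as its estimate $\hat\zeta_N$. Its decisions may depend on all past comparison outcomes and on independent random bits. It is not told when the data will end. Its **rank error** is
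$$R_N=\bigl|\#\{t\le N:X_t\le\hat\zeta_N\}-qN\bigr|.$$
The law of $R_N$ does not depend on $F$, and is the same for $N$ distinct keys presented in random order.

Several later methods reduce the storage or the error. The remedian [2] is another tree method. Tierney [3] matched the limit law of the sample quantile in constant space by stochastic approximation [4]; this uses arithmetic on the data and regularity of the density. Among comparison methods, Munro and Paterson [5] had already found the exact median of a random-order stream with about $\sqrt N$ stored samples. Guha and McGregor [6] obtained rank error $\sqrt N$ times logarithmic factors with constant storage and unknown $N$. Qiao and Zhang [7] obtained expected error $O(\sqrt k)$ for the $k$th element with $O(\log k)$ words and known $N$.

The closest work is the shifting sands algorithm of McGregor and Valiant [8]. For a stream of given length it finds the median to within $N^{1/3+o(1)}$ ranks, using a constant number of samples and counters. By a lower bound in [6], a smaller exponent requires polynomial memory.

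We determine the on-line exponent for each fixed $m$. It is
$$\alpha=\alpha_m=\frac13+\frac1{6(3^m-2)}.\tag{1}$$
Section 2 describes an estimator, and Section 3 proves that it attains this exponent (Theorem 1). Section 4 proves that no $m$-register estimator does better (Theorem 2). Section 5 compares the estimator with the sample quantile (Theorem 3).

The construction borrows several ideas. Estimating the rank of a newly stored sample from later samples comes from [6, 8], and following the moving sample quantile comes from [5, 8]. We also use Bahadur's linearization [9], steps in the manner of [4], and Wald's sequential testing [10]; see [11] for testing a stream of candidates while storing only one. What is new is the hierarchy of scales that produces (1), and the perturbation argument showing that it cannot be improved.

## 2. The Cascade Quantile Estimator

Since only comparisons are made, we replace $X_t$ by the uniform variable $U_t=F(X_t)$, and write $Y_t=F(\hat\zeta_t)$. Let $\Gamma_t(x)=\#\{s\le t:U_s\le x\}$, and put
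$$S_t=\Gamma_t(q)-qt,\qquad M_t=q-S_t/t,\qquad Z_t(x)=t(x-M_t).\tag{2}$$
We call $M_t$ the *center*. It is a linear approximation to the sample quantile, and $Z_t(x)$ approximates $\Gamma_t(x)-qt$.

The center moves by about $g$ ranks in $g^2$ steps. A stored sample that is to stay within $g$ ranks of it must be replaced that often, and each replacement adds an error to our knowledge of its rank. We therefore use $m$ levels. The highest follows the center loosely and is seldom replaced. Each lower level follows it more closely and takes its bearings from the level above.

**Scales.** For times of order $n$, let
$$H=n^\alpha,\qquad u=\frac{H^3}{n},\qquad \ell_j=u^{2\cdot3^{j-2}},\qquad g_j=\frac{n\ell_j}{H^2}\qquad(2\le j\le m+1).$$
Equation (1) says precisely that $\ell_{m+1}=H^4/n$. Hence
$$g_2=uH=H^4/n,\qquad g_{j+1}=g_j\ell_j^2,\qquad g_{m+1}=H^2.\tag{3}$$
For $m\ge2$ we also have
$$g_m^3=n^2/H^2,\qquad n^{1/3}\ll H\ll g_2\ll\cdots\ll g_m\ll n^{1/2},\tag{4}$$
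where each $\ll$ denotes a gap of a positive power of $n$.

Let a target error $r_N$ be given, with $r_N/N^\alpha\to\infty$. Choose nondecreasing integers $\lambda=\lambda_n\to\infty$ such that, for large $n$,
$$12\le\lambda\le\log n,\qquad \lambda^4H\le\inf_{N\ge n}r_N.\tag{5}$$
Level $j$ works in *periods* of length $a_j$, where $a_1=\lfloor H^2/\lambda\rfloor$ and $a_j=\lfloor g_j^2\rfloor$ for $j\ge2$.

**Epochs.** Let $n$ run through the powers of two, starting from a large $n_0$. Choose independent times $\nu_n$, uniform on the integers in $[n,3n/2)$. Epoch $n$ runs from $\nu_n$ to $\nu_{2n}$ and uses the scales belonging to $n$. All its times lie in $[n,3n]$. Level $m$ divides the epoch into periods of length $a_m$, and lengthens the last one, to less than $2a_m$, to absorb the remainder.

**Drawing a neighbor.** Given $x$, a side $\sigma=\pm1$ and an integer $k$, the operation $\mathrm{Draw}(x,\sigma,k)$ reads $k$ samples and keeps in register 1 the one nearest to $x$ on side $\sigma$. If there is none, it returns the endpoint of $[0,1]$ on that side. Endpoints stand for $\pm\infty$ and are recorded by flags. The result is the projection onto $[0,1]$ of $x+\sigma V$, where
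$$P(V>v)=(1-v)^k.\tag{6}$$
Indeed, we may take $V$ to be the least of the $k$ numbers $\sigma(U-x)\bmod1$.

**Levels $j\ge2$.** Level $j$ holds a *marker* $(x,c)$, consisting of a value $x$ in register $j$ and a counter $c$ that estimates its rank. Each new sample $U\le x$ increases $c$ by one. Let $d_t$ be $c-qt$, truncated to $[-2t,2t]$. Let $\sigma_t=-1$ if $d_t>0$, and $\sigma_t=1$ otherwise.

Level $m$ starts at time $\nu_{n_0}$ with $(x,c)=(0,0)$ and carries its marker from epoch to epoch. A lower level is started by the level above, whose marker $(x^*,c^*)$ is its *anchor*. If $2\le j<m$, level $j$ starts with a copy of its anchor.

With $b=\lfloor a_j/\lambda\rfloor$, a period beginning at time $t$ consists of the following steps.

1. *Move.* During the first $b$ samples, perform $y=\mathrm{Draw}(x,\sigma_t,k)$ with $k=\lceil2t/\max(|d_t|,g_j)\rceil$. By (4), $k\le b$.
2. *Measure.* Over the next $b$ samples, form $K=\sum(1_{U\le y}-1_{U\le x})$. At time $s=t+2b$, replace $(x,c)$ by $(y,\ c+sK/b)$.
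3. *Rest.* For the remainder of the period keep $x$ fixed. Start level $j-1$ afresh, run its periods one after another, and abandon it when the rest ends.
4. *Correct* (only if $j<m$). Over the $b^*=a_j-2b$ samples of the rest, form $K^*=\sum(1_{U\le x}-1_{U\le x^*})$. At the final time $s$ of the period, set
$$c\leftarrow\Bigl(1-\frac1{\ell_j}\Bigr)c+\frac1{\ell_j}\Bigl(c^*+\frac{sK^*}{b^*}\Bigr).$$

New values of $c$ are rounded at random, without bias, to an adjacent integer.

**Level 1.** Put $T=\lfloor H^2/\lambda^3\rfloor$. If $m\ge2$, a period beginning at time $t$ takes $x$, $\sigma=\sigma_t$ and $d_t$ from the anchor, and sets
$$w=\lambda g_2/n,\qquad \Delta=\min(|d_t|/t,\ w).$$
If $m=1$, it uses $x=0$, $\sigma=1$, $w=1$ and $\Delta=q$. In both cases it seeks a sample near $x+\sigma\Delta$. Let
$$\eta=\sqrt{w/T},\qquad B(s)=6T\eta\,(s/T)^{1/4}.$$
A *trial* draws $y=\mathrm{Draw}(x,\sigma,\lceil1/w\rceil)$ and then counts the number $K_s$ of the next $s$ samples that fall between $x$ and $y$. It rejects $y$ at the first $s\le T$ with $|K_s-s\Delta|>B(s)$, and accepts $y$ if there is no such $s$. Trials are repeated until one accepts or the period ends. An accepted value stays in register 1 until the period ends.

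The estimate is always the sample most recently placed in register 1, which initially holds the first sample. Only one level uses register 1 at a time, because a level runs only while all higher levels rest. Thus $m$ registers suffice, and each new sample is compared at most once with each of them. Every level uses a bounded number of integer counters, each of size polynomial in $N$.

## 3. Estimation Accuracy

We write $\|\cdot\|$ for the $L^2$ norm and $C$ for constants that do not depend on $n$. In (iii)–(vi) we condition on the times $\nu_n$, so that all periods begin and end at fixed times.

**(i) Motion of the center.** For $s\le t$,
$$M_t-M_s=-\frac{S_t-S_s}{t}+\frac{(t-s)S_s}{st}.$$
Doob's inequality gives, for $L\le s$,
$$\Bigl\|\max_{s\le t\le s+L}|M_t-M_s|\Bigr\|\le\frac{2\sqrt L}{s}.\tag{7}$$
In particular, for $s\le t\le2s$,
$$Z_t(x)=\frac tsZ_s(x)+t(M_s-M_t),\qquad \|t(M_s-M_t)\|\le4\sqrt{t-s}.\tag{8}$$
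The point probabilities of $S_t-S_s$ are at most $C/\sqrt{t-s}$. Conditioning on $S_s$ therefore gives
$$P(n|M_t-M_s|\le r)\le\frac{Cr}{\sqrt{t-s}}\qquad(n\le s<t\le2n,\ r\ge1).\tag{9}$$

**(ii) Passing between ranks and $Z$.** With probability tending to one, the following holds for all $x\in[0,1]$ and all $r\in[N^{1/3},N^{5/9}]$:
$$\text{if one of }|\Gamma_N(x)-qN|,\ |Z_N(x)|\text{ is at most }r,\text{ the other is at most }2r.\tag{10}$$
To see this, note that
$$\Gamma_N(x)-qN-Z_N(x)=\Gamma_N(x)-\Gamma_N(q)-N(x-q).$$
On either side of $q$, this quantity divided by $1-|x-q|$ is a martingale in $|x-q|$. By Doob's inequality its supremum in absolute value over $|x-q|\le N^{-2/5}$ is $O_P(N^{3/10})$. This proves (10) on that interval. At its ends both $\Gamma_N(x)-qN$ and $Z_N(x)$ equal $\pm N^{3/5}+O_P(\sqrt N)$. Both are monotone, so outside the interval neither is at most $r$ in absolute value.

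**(iii) One period of a level $j\ge2$.** Define the *counter error* of a marker by
$$e_t=c-tx-S_t=(c-qt)-Z_t(x).$$
Since $|Z_t(x)|\le2t$, we have $|d_t-Z_t(x)|\le|e_t|$. Write $g=g_j$, $\ell=\ell_j$ and $\kappa=\lambda n/g^2$. For large $n_0$,
$$\kappa\ge1,\qquad \kappa g\ell=\lambda H^2\le g^2.\tag{11}$$
Consider a period beginning at $t$, and put $z=\|Z_t(x)\|$, $\varepsilon=\|e_t\|$ and $D=\max(|d_t|,g)$.

Given the past, the variable $tV$ in the move has mean $\mu=t/(k+1)$ and second moment at most $2\mu^2$, by (6). As $D\le2t$, we have $D/6\le\mu\le D/2$. Treating $|d_t|\ge g$ and $|d_t|<g$ separately, we get
$$E\bigl[(|d_t|-tV)^2\mid\text{past}\bigr]\le d_t^2-2|d_t|\mu+2\mu^2\le\tfrac{13}{18}d_t^2+2g^2.$$
Projection onto $[0,1]$ does not increase distances, so
$$|Z_t(y)|\le\bigl||d_t|-tV\bigr|+|e_t|+t\,\mathrm{dist}(M_t,[0,1]).$$
The last term has bounded norm by Hoeffding's inequality. Hence $\|Z_t(y)\|\le0.85z+C(\varepsilon+g)$.

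The period lasts at most $2g^2\le t/20$ steps. By (8), the current marker has $\|Z_s\|\le C(z+\varepsilon+g)$ at each time $s$ of the period, and the value $z'$ of this norm at the end satisfies
$$z'\le0.9z+C(\varepsilon+g).\tag{12}$$

Apart from step 4, the counter error changes in three ways.

- While $x$ is held, each sample adds $1_{U\le x}-1_{U\le q}-(x-q)$. This is a martingale difference with conditional variance at most $|x-q|=|Z_s(x)-S_s|/s$. The total variance over the period is at most $Cg^2(z+\varepsilon+g+\sqrt n)/n\le C(z+\varepsilon+g)$.
- Step 2 adds $s(K/b-(y-x))$. This has conditional mean zero and second moment at most $s^2E|y-x|/b\le C\kappa\,ED$.
- Rounding adds a term of conditional mean zero and size at most one.

Thus the change $\xi$ in $e$ from $t$ to any given time of the period, leaving out step 4, satisfies
$$E[\xi\mid\text{past at }t]=0,\qquad \|\xi\|^2\le C\kappa(z+\varepsilon+g).\tag{13}$$

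Call every period of level $m$ *regular*. Call a period of level $j<m$ regular if it is completed within the rest of a regular period of level $j+1$ and, when $j\ge2$, is preceded in that rest by at least $3\ell_j^2$ periods. We next prove, by downward induction on $j\ge2$, that at each time of a regular period of level $j$ the marker satisfies
$$\|Z_s(x)\|\le Cg_j,\qquad \|e_s\|\le C\sqrt\lambda\,H.\tag{14}$$
By (11)–(13) and the bound preceding (12), it suffices to check this at the ends of the period.

**(iv) The highest level.** Number its periods consecutively through all epochs, and let $z_i,\varepsilon_i$ be the two norms at the start of period $i$. By (13), $\varepsilon_i$ is nondecreasing. So is $g=g_m$. Iterating (12) therefore gives $z_i\le C(\varepsilon_i+g)$, and (13) gives
$$\varepsilon_{i+1}^2\le\varepsilon_i^2+C\kappa(\varepsilon_i+g).$$
An epoch has at most $Cn/g^2$ periods, and $(n/g^2)\kappa g=\lambda H^2$ by (4). If $v_n$ is the value of $\varepsilon^2$ at the end of epoch $n$, then
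$$v_n\le v_{n/2}+C\lambda H^2\Bigl(1+\frac{\sqrt{v_n}}g\Bigr)\le v_{n/2}+C\lambda H^2+C\frac{\lambda H^2}{g^2}v_n.$$
Each $v_n$ is finite and $\lambda H^2/g^2\to0$. Thus $v_n\le1.1v_{n/2}+C\lambda H^2$ for large $n$. Since $\lambda H^2$ grows by a factor of at least $2^{2/3}>1.5$ per epoch, $v_n\le C\lambda H^2$. This proves (14) for $j=m$.

**(v) The intermediate levels.** Let $2\le j<m$, and consider the rest of a regular period of level $j+1$. By induction the anchor has $\|Z_s(x^*)\|\le Cg\ell^2$, and its counter error $e^*$ has norm at most $C\sqrt\lambda H$.

Index the periods of level $j$ in this rest by $i=0,1,\ldots$, and let the subscript $i$ denote values at the start of period $i$. Then $e_0=e_0^*$ and
$$e_{i+1}=(1-1/\ell)e_i+e_{i+1}^*/\ell+\xi_i.$$
Here $\xi_i$ is the sum of $(1-1/\ell)$ times the change in (13), a rounding error, and
$$\frac s\ell\Bigl(\frac{K^*}{b^*}-(x-x^*)\Bigr).$$
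This last term has conditional mean zero and second moment at most
$$\frac{Cn^2E|x-x^*|}{\ell^2g^2}\le\frac{Cn(z_{i+1}+g\ell^2)}{\ell^2g^2}.$$
In view of (12), $\xi_i$ therefore also satisfies (13).

Unrolling the recursion expresses $e_i$ as a convex combination of values of $e^*$, plus $\sum_{h<i}(1-1/\ell)^{i-1-h}\xi_h$. Let $v_i$ now denote the second moment of this sum. Then $\varepsilon_i\le C\sqrt\lambda H+\sqrt{v_i}$. By (11)–(13) and the orthogonality of the $\xi_h$, there is a constant $C_1$ with
$$z_{i+1}\le0.9z_i+C_1(g+\sqrt{v_i}),\qquad v_{i+1}\le(1-1/\ell)v_i+C_1\kappa(z_i+g+\sqrt{v_i}).\tag{15}$$
Put $\Phi_i=v_i+20C_1\kappa z_i$. Then
$$\Phi_{i+1}\le(1-1/\ell)v_i+19C_1\kappa z_i+C\kappa(g+\sqrt{v_i}).$$
Now $C\kappa\sqrt{v_i}\le v_i/(2\ell)+C^2\kappa^2\ell/2$, and $\kappa\ell\le g$ by (11). Since we may assume $\ell\ge10$,
$$\Phi_{i+1}\le\Bigl(1-\frac1{2\ell}\Bigr)\Phi_i+C\kappa g.$$
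Initially $\Phi_0\le C\kappa g\ell^2$. For $i\ge\ell^2$ we obtain $\Phi_i\le C\kappa g\ell=C\lambda H^2$, so that $v_i\le C\lambda H^2$ and $z_i\le Cg\ell$. The first inequality in (15) then gives $z_i\le Cg$ for $i\ge3\ell^2$. This completes the proof of (14).

**(vi) The trials of level 1.** Condition on $x,\sigma,\Delta$. If $m\ge2$, assume that $x+2\sigma w\in[0,1]$. Suppose the trials are continued without a time limit. We show that
$$E(\text{time to acceptance})\le CT,\qquad P(|y-x-\sigma\Delta|>\lambda\eta)\le C/\lambda,\tag{16}$$
where $y$ is the accepted value.

If $m\ge2$, then $Tw\sim u^2/\lambda^2\to\infty$ and $w\to0$, so we may assume $\eta\le w\le1/4$. If $m=1$, we may assume $\eta\le1-q$.

In one trial let $W=|y-x|$ and $\delta=|W-\Delta|$. By (6), $W$ has density at most $2/w$, apart from a possible atom at which $\delta\ge w$. On $[\Delta,\Delta+\eta]$ the density is at least $1/(Cw)$.

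For $W$ in that interval, $s\delta\le B(s)/6$ for $s\le T$, and $W\le2w$. Rejection then requires $|K_s-sW|>5B(s)/6$ for some $s$. Kolmogorov's inequality on the ranges $T2^{-i-1}<s\le T2^{-i}$ bounds the probability of this by
$$\sum_{i\ge0}\frac{2wT2^{-i}}{25\,wT\,2^{-(i+1)/2}}<\frac12.$$
So a trial accepts with probability at least $\eta/(Cw)$.

Let $\tau\le T$ be the duration of the test, and $\bar\tau=E[\tau\mid W]$. Since $|K_\tau-\tau\Delta|\le B(\tau)+1$, Wald's identity and the concavity of $B$ give $\delta\bar\tau\le B(\bar\tau)+1$. Hence
$$\bar\tau\le2/\delta+CT(\eta/\delta)^{4/3}.$$
Use this bound for $\delta>\eta$, and $\bar\tau\le T$ otherwise. Averaging over $W$, including the atom, gives $E\tau\le2/\eta+CT\eta/w\le C/\eta$. The draw takes at most $2/w\le2/\eta$ samples. The trials are independent, so Wald's identity bounds the expected total time by $Cw/\eta^2=CT$.

Finally, if $\delta>\lambda\eta$, acceptance requires $|K_T-TW|\ge T\delta/2$. By Chebyshev's inequality its conditional probability is at most
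$$\frac{4(w+\delta)}{T\delta^2}\le\frac{4\eta^2}{\delta^2}+\frac{4\eta}{\lambda w}.$$
Averaging shows that a trial accepts a value with $\delta>\lambda\eta$ with probability at most $C\eta/(\lambda w)$. Dividing by the probability of acceptance proves (16).

**(vii) The error at time $N$.** Call $N$ *good* if it lies in a regular period of level 1, after the first $a_1/\lambda$ steps of that period. This depends only on the times $\nu_n$. Suppose $N$ is good, and let the period begin at $t$.

If $m\ge2$, then (14) shows that, with probability $1-O(1/\lambda)$, we have $|d_t|/t\le w$, $|e_t|\le\lambda H$ and $x+2\sigma w\in[0,1]$. In that event
$$|Z_t(x+\sigma\Delta)|=|Z_t(x)-d_t|\le\lambda H.$$
If $m=1$, then $Z_t(x+\sigma\Delta)=S_t$, which obeys the same bound with probability $1-O(1/\lambda)$.

By (16), with probability $1-O(1/\lambda)$ a value $y$ within $\lambda\eta$ of $x+\sigma\Delta$ is accepted before time $N$. Since $n\eta\le C\lambda^2H$ by (3), it has $|Z_t(y)|\le C\lambda^3H$. By (8), (10) and (5), we conclude that $R_N\le\lambda^4H\le r_N$ with probability tending to one.

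It remains to show that a given $N$ is likely to be good. Within a period of level $m$ of length $a_m$, the times that are not good are of four kinds:

- Steps 1 and 2 take a fraction at most $2/\lambda$ of each period of a level $j\ge2$.
- For $j\ge2$, the initial and incomplete periods of level $j$ take $O(\ell_j^2g_j^2)=O(a_{j+1}/\ell_j^2)$ steps of each rest of level $j+1$.
- An incomplete period of level 1 takes $O(a_2/u^2)$ steps of each rest of level 2.
- A fraction $1/\lambda$ of each period of level 1 is excluded.

Together these form a fraction $O(1/\lambda)$. Their pattern repeats from $\nu_n$ onward, except in the last $2a_m$ steps of the epoch. There are at most two epochs $n$ to which $N$ can belong. For each, the offset $N-\nu_n$ is at most $2n$ and takes any one value with probability at most $2/n$. Also $P(|N-\nu_{2n}|\le2a_m)=O(a_m/n)=O(1/\lambda)$. Hence $N$ is good with probability tending to one, and we have proved the following.

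**THEOREM 1.** *Fix $m\ge1$ and $0<q<1$, and let $r_N/N^{\alpha_m}\to\infty$. The cascade estimator is a randomized $m$-register estimator such that, for every continuous $F$,*
$$P(R_N>r_N)\to0.$$
*It makes at most $m$ comparisons of samples per observation and keeps $O(m)$ counters of $O(\log N)$ bits.*

## 4. A Limit on the Accuracy of Every $m$-Register Estimator

Suppose that, along a sequence $n\to\infty$, there are $m$-register estimators, possibly depending on $n$, such that $\max_{n\le t\le2n}P(R_t>\gamma H)\to0$ for every $\gamma>0$. We derive a contradiction.

We use the scales (3) and measure distances by $\rho(x,y)=n|x-y|$. The word "within" refers to $\rho$. By (10),
$$\max_{n\le t\le2n}P\bigl(\rho(Y_t,M_t)>\gamma H\bigr)\to0\qquad\text{for every }\gamma>0.\tag{17}$$
Let $\mathcal F_t$ be generated by all the random bits and by $U_1,\ldots,U_t$. "Stored at time $t$" means stored after $U_t$ has been processed. Put
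$$q_0=\min(q,1-q),\qquad \theta=q_0/32,\qquad \beta=1/(64m).$$

We first show that the estimator must often leave some range of distances from the center empty. We then use the empty range to shift the samples near the center without changing any comparison.

**(i) Empty ranges are frequent.** Call a time $t$ *1-open* if no stored sample is within $\theta g_2$ of $M_t$. For $2\le j\le m$, call it *$j$-open* if no stored sample $x$ satisfies $g_j<\rho(x,M_t)\le g_{j+1}$.

Divide $[n,2n]$ into *blocks* of $b=\lfloor\beta H^2\rfloor$ consecutive times, discarding the remainder. A block $[s,s']$ is *calm* if $|M_s-q|\le q_0/4$ and the center stays within $\theta g_2/4$ of $M_s$ throughout. It is *$j$-open* if it is calm and contains a $j$-open time.

We claim that, for large $n$, each block is $j$-open for some $j$ with probability at least $3/4$.

With probability $1-o(1)$, uniformly over blocks, the block is calm, each of $Y_s,Y_{s'}$ is within $\theta g_2/4$ of its center, and $Y_s\ne Y_{s'}$. The first two assertions follow from (7), (17) and $g_2/H\to\infty$. For the third, (9) and (17) give $P(Y_s=Y_{s'})\le C\gamma+o(1)$ for every $\gamma>0$.

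Suppose these events occur and the block has no open time of any type. At each time, $m-1$ registers are then taken by the $m-1$ disjoint ranges. So at most one stored sample is within $g_2$ of the center. The sample $y=Y_s$ stays within $\theta g_2/2$ of the center and differs from $Y_{s'}$. It must therefore be discarded at some time $\tau\in(s,s']$.

The samples stored at time $\tau-1$ divide $[0,1]$ into gaps. No other stored sample is within $g_2/2$ of $y$, and $y\in[q_0/2,1-q_0/2]$. Since $g_2\le n$, both gaps adjacent to $y$ have length at least $q_0g_2/(2n)$. As $\tau$ is not 1-open, some sample stored at time $\tau$ is within $2\theta g_2$ of $y$. This can only be $U_\tau$.

Now the event "$y$ is discarded at time $t$, and its two gaps were at least this long" is determined by $\mathcal F_{t-1}$ and the gap containing $U_t$. Given this information, $U_t$ is uniform on its gap. On that event, it is therefore within $2\theta g_2$ of $y$ with conditional probability at most $4\theta/q_0=1/8$. The events for different $t$ are disjoint, so summing over $t$ proves the claim.

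Passing to a subsequence, we can fix $j$ such that
$$\text{the average over blocks of }P(\text{the block is }j\text{-open})\text{ is at least }3/(4m).\tag{18}$$

**(ii) Perturbations that preserve comparisons.** Fix $\gamma>0$ and put $h=\gamma H/n$. Let $[t_1,t_2]\subset[n,2n]$ be a nonrandom interval with $t_2-t_1\le\beta n$. Let $\varphi_t$ be $\mathcal F_t$-measurable, continuous, piecewise linear functions on $[0,1]$, with $\varphi_t=0$ for $t<t_1$. Suppose that the following always hold:

- (a) $\varphi_t(0)=\varphi_t(1)=0$, $|\varphi_t|\le h$ and $|\varphi_t'|\le1/2$;
- (b) $\varphi_t(x)=\varphi_{t-1}(x)$ for every $x$ stored at time $t$;
- (c) $\sum_{t<t_2}\int_0^1(\varphi_t')^2\le A\gamma^2$.

We show that then
$$P\bigl(\varphi_{t_2}(Y_{t_2})\ge h/2\bigr)\le4\beta+\gamma\sqrt A+o(1).\tag{19}$$

Run the estimator, with the same random bits, on
$$\tilde U_t=U_t+\varphi_{t-1}(U_t).$$
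By (a), each map $x\mapsto x+\varphi_t(x)$ is an increasing bijection of $[0,1]$. By (b) and induction, the two runs have the same comparison outcomes, and the second stores $x+\varphi_t(x)$ at time $t$ whenever the first stores $x$. In particular, $\tilde Y_t=Y_t+\varphi_t(Y_t)$.

Given the random bits, the original sequence can be recovered from the new one, term by term. The conditional density of $\tilde U_t$, at its observed value, is thus $1/(1+\varphi_{t-1}'(U_t))$. The relative entropy of the bits and $\tilde U_1,\ldots,\tilde U_{t_2}$, with respect to the bits and independent uniform samples, is
$$\sum_{t<t_2}E\int_0^1-\log(1+\varphi_t')\le A\gamma^2.$$
Here we used $\int\varphi_t'=0$ and $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$. By Pinsker's inequality the total variation distance is at most $\gamma\sqrt A$.

Let $\tilde M_t$ be the center (2) of the new sequence. By (17), at time $t_2$,
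$$P(|Y-M|>h/8)=o(1),\qquad P(|\tilde Y-\tilde M|>h/8)\le\gamma\sqrt A+o(1).$$
Each perturbed sample crosses $q$ with probability at most $h$. Hence $E|\tilde M-M|\le\beta h$, and $P(|\tilde M-M|\ge h/4)\le4\beta$. If $\tilde Y-Y\ge h/2$, one of these three events occurs. This proves (19).

We shall now construct $\varphi_t$, with $A$ independent of $\gamma$ and $n$, for which the left side of (19) is at least $1/(8m)-o(1)$. As $4\beta=1/(16m)$, a small $\gamma$ will give the contradiction.

Let $\psi_{\mu,r}$ equal 1 within $r$ of $\mu$, vanish at $\rho$-distance $2r$ or more, and be linear on the two intervening intervals. Then
$$|\psi_{\mu,r}'|\le n/r,\qquad \int(\psi_{\mu,r}')^2\le2n/r.$$

**(iii) The case $j=1$.** By (18), some block $[t_1,t_2]$ is 1-open with probability at least $3/(4m)$. Its length is at most $\beta H^2\le\beta n$. Let $\tau$ be its first 1-open time. If $\tau$ exists and $|M_\tau-q|\le q_0/2$, put
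$$\varphi_t=h\,\psi_{M_\tau,\ \theta g_2/2}\qquad(t\ge\tau).$$
In all other cases put $\varphi_t=0$.

Condition (a) holds for large $n$. Condition (b) holds because the new function vanishes at every sample stored at time $\tau$. By (3), the sum in (c) is at most
$$\beta H^2\cdot h^2\cdot\frac{4n}{\theta g_2}=\frac{4\beta}{\theta}\gamma^2.$$
By (7) and (17), $Y_{t_2}$ is within $\theta g_2/2$ of every center of the block with probability $1-o(1)$. Hence $\varphi_{t_2}(Y_{t_2})=h$ with probability at least $3/(4m)-o(1)$, as required.

**(iv) The case $j\ge2$.** Here there may always be stored samples near the center, and (b) forbids moving them. We build up the shift in many small steps, waiting each time for the center to move away.

Write $g=g_j$, $\ell=\ell_j$, $G=g_{j+1}=g\ell^2$ and
$$L=g^2\ell=nG/H^2\le n.$$
Let $\Lambda$ be a large constant, fixed below. Group the blocks into *cells* of $p=\lceil\Lambda g^2/b\rceil$ blocks, and the cells into *windows* of $J=\lfloor\beta L/(pb)\rfloor$ cells. Then $J\sim\beta\ell/\Lambda$. A window has length at most $\beta L$, so at most a fraction $\beta+o(1)$ of the blocks is left over. By (18), there is a window $[t_1,t_2]$ in which the expected fraction of $j$-open blocks is at least $1/(2m)$.

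Let $\tau_1$ be the first $j$-open time in this window. Let $\tau_{i+1}$ be the first $j$-open time $t>\tau_i$ in the window with $\rho(M_t,M_{\tau_i})>3g$. We show that there are likely to be many such times.

In a given cell, let $X$ be the number of $j$-open blocks. Let $Q$ be the number of ordered pairs of its blocks whose initial centers are within $8g$ of each other. If the cell contains no $\tau_i$, the centers at all its $j$-open times are within $3g$ of one point, namely the center at the last earlier $\tau_i$. Open blocks are calm, so in that case $X^2\le Q$. On the other hand, (9) gives
$$EQ\le p+Cp\sum_{i=1}^{p}\frac{g}{\sqrt{ib}}\le\frac{Cp^2}{\sqrt\Lambda},$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so that $EQ\le(p/(4m))^2$. Then
$$EX\le p\,P(\text{the cell contains some }\tau_i)+\frac p{4m}.$$
Averaging over the window, the expected fraction of cells containing some $\tau_i$ is at least $1/(4m)$. This fraction is therefore at least $1/(8m)$ with probability at least $1/(8m)$. With $k=\lfloor J/(8m)\rfloor$, we obtain
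$$k\ge\ell/C,\qquad P(\tau_k\text{ exists})\ge1/(8m).\tag{20}$$

Put $\Psi=\psi_{M_{t_1},\,G/4}$, $\chi_i=\psi_{M_{\tau_i},\,g}$ and $\chi_0=0$. At each time $\tau_i$ with $i\le k$, change $\varphi$ to
$$\frac hk\,(i\Psi-\chi_i),\tag{21}$$
provided that $|M_{t_1}-q|\le q_0/2$ and that the center has so far stayed within $G/8$ of $M_{t_1}$. At all other times leave $\varphi$ unchanged. Since $\sqrt L=o(G)$, (7) shows that the proviso holds throughout the window with probability $1-o(1)$.

The change made at $\tau_i$ is $(h/k)(\Psi-\chi_i+\chi_{i-1})$. Because $\tau_i$ is $j$-open, a stored sample is either within $g$ of $M_{\tau_i}$ or farther than $G$ from it. At a sample of the first kind, $\Psi=\chi_i=1$, and $\chi_{i-1}=0$ by the definition of $\tau_i$. At a sample of the second kind all three functions vanish. This proves (b).

For large $n$, the support of $\chi_i$ lies where $\Psi=1$. The support of $\Psi$ lies inside $(0,1)$, since $G/n\le H^2/n\to0$. The slopes of (21) are $O(\gamma H/g)=o(1)$. Thus (a) holds. By (20), $k^2g\ge G/C$, so the sum in (c) is at most
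$$Lh^2\Bigl(\frac{8n}{G}+\frac{2n}{k^2g}\Bigr)\le\frac{CLh^2n}{G}=C\gamma^2,$$
with $C$ independent of $\gamma$.

Finally, $\Psi(Y_{t_2})=1$ with probability $1-o(1)$, by (7) and (17). If all $k$ changes have also been made, then $\varphi_{t_2}(Y_{t_2})\ge h(k-1)/k\ge h/2$. By (20), this happens with probability at least $1/(8m)-o(1)$.

Both cases contradict (19), so the supposition made at the start of this section is impossible. If the next theorem were false, taking $c_0=1,1/2,1/3,\ldots$ would produce just such a sequence of estimators. We have therefore proved it.

**THEOREM 2.** *Fix $m\ge1$ and $0<q<1$. There are $c_0>0$ and $n_1$ such that every $m$-register estimator, randomized or not and with any amount of auxiliary memory, satisfies*
$$\max_{n\le N\le2n}P\bigl(R_N>c_0N^{\alpha_m}\bigr)\ge c_0$$
*for all $n\ge n_1$ and every continuous $F$.*

## 5. Comparisons with the Sample Quantile and Earlier Methods

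Assume now that $F$ has a positive continuous density $f$ near $\zeta_q$. Let $I_N$ be the rank of the estimate, so that $Y_N$ is the order statistic $U_{(I_N)}$. This rank depends only on the relative order of the samples and on the random bits. It is therefore independent of the order statistics. With $k=\lfloor qN\rfloor+1$,
$$E\bigl[|Y_N-U_{(k)}|\ \big|\ I_N\bigr]=\frac{|I_N-k|}{N+1}.$$
For $m\ge2$ we may choose $r_N=o(\sqrt N)$ in Theorem 1. Since $F^{-1}$ is Lipschitz near $q$, the cascade estimate then differs from the sample quantile by $O_P(r_N/N)=o_P(N^{-1/2})$. It follows that
$$\sqrt N(\hat\zeta_N-\zeta_q)\ \Rightarrow\ \mathcal N\bigl(0,\ q(1-q)/f^2(\zeta_q)\bigr).\tag{22}$$

Conversely, suppose that a one-register estimator satisfies (22). Then $\sqrt N(Y_N-q)$ has the limit $\mathcal N(0,q(1-q))$, and $I_N/N\to q$ in probability. For any nonrandom ranks with $i_N/N\to q$, the variable $\sqrt N(U_{(i_N)}-i_N/N)$ has this same limit. Conditioning on $I_N$ gives, for each real $s$,
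$$Ee^{is\sqrt N(Y_N-q)}=e^{-q(1-q)s^2/2}\,Ee^{is(I_N-qN)/\sqrt N}+o(1).$$
The last expectation must tend to one. Hence $R_N/\sqrt N\to0$ in probability, contrary to Theorem 2. This establishes our last result.

**THEOREM 3.** *Let $F$ be continuous, with a positive continuous density near $\zeta_q$. If $m\ge2$, $r_N/N^{\alpha_m}\to\infty$ and $r_N=o(\sqrt N)$, the cascade estimate is within $O_P(r_N/N)$ of the sample quantile and satisfies (22). No one-register estimator satisfies (22).*

The table compares the rank errors of the comparison methods. The first entry is Pearl's rate expressed in ranks.

| Method | Stored samples | $N$ given in advance | Rank error |
|---|---|---|---|
| Minimax tree [1] | $O(\log N)$ | no | about $N^{0.572}$ |
| Guha and McGregor [6] | $O(1)$ | no | $N^{1/2+o(1)}$ |
| Shifting sands [8] (median) | $O(1)$ | yes | $N^{1/3+o(1)}$ |
| Cascade | 2 | no | $N^{5/14+o(1)}$ |
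| Cascade | 3 | no | $N^{17/50+o(1)}$ |
| Cascade | $m$ | no | $N^{\alpha_m+o(1)}$ |

Since $\alpha_m>1/3$ for every $m$, Theorem 2 shows that a comparison method with a fixed number of registers cannot reach the accuracy of [8] without information about $N$. Each additional register divides the excess in the exponent by more than three.

Theorem 1 is asymptotic, and it concerns each $N$ separately. There are short, randomly placed stretches of time in which register 1 is in use for other work and the estimate is poorer. Theorem 2 concerns comparison methods, and does not restrict procedures such as [3] that compute with the values of the samples. We have not determined whether the slowly growing factor in Theorem 1 can be removed, or what happens when $m$ grows with $N$.
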